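# MAC Wiretap Channels with Confidential and Open Messages: Secrecy from the Redundancy of Conventional Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies multiple access wiretap (MAC-WT) channels in which one user has a confidential message and the other $K-1$ users are conventional: they send only open messages, and the eavesdropper (Eve) knows their codewords. The achievable region of Xu, Wong, and Caire treats such codewords as i.i.d. states. We ask whether their redundancy can be turned into secrecy for the confidential user, who does not know them. For every discrete memoryless channel, we bound the gain by a multiple of the square root of the redundancy. We then consider channels over a finite field of square order in which one receiver observes a bilinear form of the inputs. Once the redundancy reaches an explicit threshold, the secrecy rate $I(X_1;Y|Z)$ with uniform $X_1$ is achievable without any degradedness assumption. Under this threshold condition, we prove matching converses for two families with any number of users. For explicit channels, the entire secrecy capacity is available at the sum capacity of the MAC, where the single-letter regions give zero secrecy even with channel prefixing and time sharing.

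## I. Introduction

Wireless networks carry confidential and ordinary traffic over the same channels. Physical layer security, which began with [3] and [4], protects the former without assumptions on the computing power of an eavesdropper (Eve). This paper concerns the help that ordinary traffic can give in a multiple access wiretap (MAC-WT) channel, so we first review the work on that channel.

For two users, bounds on the secrecy capacity region were given in [5] and [6]. For any number of users, open (i.e., non-confidential) messages were introduced in [7], and a corrected achievable region was obtained in [8]. Xu, Wong, and Caire [1] enlarged it by giving a user with no secret message a second option. Instead of adding a 'garbage' message, it may act as a conventional MAC user, whose message is then treated as known to Eve. The same region was proven under strong secrecy in [2]. In these regions, a conventional user enters the secrecy bound only through conditioning, exactly as an i.i.d. state known to both receivers would.

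Structured codes are known to beat i.i.d. codes in Gaussian MAC-WT channels [9], [10]. There, the helper's signal masks the secret because Eve does not know it. Artificial noise [11] needs no helper, but the transmitter must know the channel of the legitimate receiver (Bob). The closest idea to ours is blind interference alignment [12] and its secure version [13], where a predetermined antenna switching pattern replaces this knowledge. That pattern is known to the transmitter and carries no message.

A conventional user sends codewords, and codewords are redundant. In this paper, we ask whether this redundancy can protect another user's secret, even though Eve knows the codeword and the other user does not. The main contributions are as follows.

- For every discrete memoryless (DM) channel, the gain over the single-letter secrecy bound is at most a multiple of the square root of the conventional users' redundancy (Theorem 1).

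- We consider channels over $\mathbb F_q$, $q$ a square, in which Bob has a separate link from each conventional user, one receiver observes a bilinear form of the inputs, and the other receiver's observation is arbitrary. If the redundancy reaches an explicit threshold, the secrecy rate $I(X_1;Y|Z)$ with uniform $X_1$ is achievable (Theorem 2). The redundancy already needed for error correction counts towards the threshold.

- When that redundancy alone reaches the threshold, we obtain capacity results for any $K$. For a class of linear eavesdroppers and erasure links, we find the whole region of the secret rate and the conventional users' rates (Theorem 3). When Bob sees a perturbed version of Eve's bilinear form, we find the exact trade-off between the secret rate and the sum open rate (Theorem 4). Both results settle, over all codes, the question that [1, Theorem 3] answers within its achievable region: how much open traffic can accompany the maximum secrecy rate?

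- For explicit channels in these families, the regions of [1], [2], and [8] lose all of the secrecy rate, or an unbounded factor of it, even with prefixing and time sharing (Theorem 5).

Our scheme uses componentwise products of algebraic geometry codes. This tool comes from decoding [14], secure computation [15], and private information retrieval [16].

*Notations:* Calligraphic subscripts collect variables, e.g., $X_{\mathcal S}=\{X_k,k\in\mathcal S\}$, and $[\cdot]^+=\max(\cdot,0)$. The standard bilinear form is $\langle\cdot,\cdot\rangle$. A linear code $\mathcal E$ has minimum distance $d(\mathcal E)$ and dual $\mathcal E^\perp$. Logarithms and rates are to a base $q>1$, which from Section III onwards is the field size.

## II. DM MAC-WT Channel with Conventional Users

### A. Channel Model

Consider a channel $p(y,z|x_{\mathcal K})$ with finite alphabets and users $\mathcal K=\{1,\dots,K\}$, $K\ge2$. Bob receives $Y$ and Eve receives $Z$. User 1 has a secret message $M_1^{\rm s}$ and an open message $M_1^{\rm o}$. Each *conventional* user $k\in\mathcal J=\{2,\dots,K\}$ has only an open message $M_k^{\rm o}$, so $R_k^{\rm s}=0$. The messages are independent and uniform, and the encoders may use independent local randomness.

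A tuple $(R_1^{\rm s},R_1^{\rm o},R_2^{\rm o},\dots,R_K^{\rm o})$ is achievable if Bob can decode all messages with vanishing error probability while
$$\tfrac1nI(M_1^{\rm s};Z^n|M_{\mathcal J}^{\rm o})\to0. \tag{1}$$
This is the metric of [1] with $\mathcal K'=\{1\}$. The capacity region $\mathscr R^*$ is the closure of the set of achievable tuples. It is convex by time sharing.

In [1], conventional users encode deterministically, so (1) hands their codewords to Eve. We build this into the model by assuming that **$X_{\mathcal J}$ is a component of $Z$**. The leakage in (1) then equals $\frac1nI(M_1^{\rm s};Z^n)$.

We use the following corner point of [1, Theorem 2], which does not need this assumption.

**Lemma 1** ([1]). *Let the inputs be independent, and put $\Delta=I(X_1;Y|X_{\mathcal J})-I(X_1;Z|X_{\mathcal J})$. Then $\mathscr R^*$ contains the tuple*
$$R_1^{\rm s}=[\Delta]^+,\qquad R_1^{\rm s}+R_1^{\rm o}=I(X_1;Y|X_{\mathcal J}),\qquad R_k^{\rm o}=I(X_k;Y|X_2,\dots,X_{k-1}),\ k\in\mathcal J.$$

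### B. Single-Letter Region and an Outer Bound

Let $\mathscr R_{\rm SL}$ be the closure of the set of non-negative tuples satisfying
$$\sum_{k\in\mathcal S}(R_k^{\rm s}+R_k^{\rm o})\le I(X_{\mathcal S};Y|X_{\mathcal K\setminus\mathcal S},T),\quad\forall\,\mathcal S\subseteq\mathcal K, \tag{2}$$
$$R_1^{\rm s}\le I(V;Y|X_{\mathcal J},U,T)-I(V;Z|X_{\mathcal J},U,T), \tag{3}$$
for some $p(t)p(u,v,x_1|t)\prod_{k\in\mathcal J}p(x_k|t)$ on finite alphabets.

This region contains those of [1, Theorem 2], [2, Theorem 3], and [8], also when time sharing and prefix channels $V_k\to X_k$ are added. Indeed, their constraints imply (2) and
$$R_1^{\rm s}\le[I(V_1;Y|V_{\mathcal J},T)-I(V_1;Z|V_{\mathcal S},T)]^+$$
for some $\mathcal S\subseteq\mathcal J$. The first term is at most $I(V_1;Y|X_{\mathcal J},T)$. The second equals $I(V_1;Z|X_{\mathcal J},T)$, because $Z$ contains $X_{\mathcal J}$.

The next theorem shows that any gain over $\mathscr R_{\rm SL}$ requires redundancy.

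**Theorem 1.** *The region $\mathscr R^*$ is contained in the region defined like $\mathscr R_{\rm SL}$, but with the right-hand side of (3) increased by*
$$\sqrt{2\Lambda\ln q}\;\log|\mathcal X_1|,\qquad\text{where }\ \Lambda=\sum_{k\in\mathcal J}\big(H(X_k|T)-R_k^{\rm o}\big).$$

***Proof:*** See Appendix A. □

## III. Improved Rates and Capacity Results for Bilinear MAC-WT Channels

Let $\mathbb F=\mathbb F_q$ with $q$ a square, and put $\gamma=1/(\sqrt q-1)$. Conventional user $k$ has an alphabet $\mathcal X_k\subseteq\mathbb F^m$. User 1 sends $X_1=(B,A_2,\dots,A_K)\in\mathbb F\times(\mathbb F^m)^{K-1}$. Define
$$L=B+\sum_{k\in\mathcal J}\langle A_k,X_k\rangle. \tag{4}$$
This is a finite-field model of a multi-antenna link whose fading vector $(1,X_{\mathcal J})$ is modulated by the conventional users, as by reflecting devices.

Let $Y_k$ be the output of an arbitrary link $p(y_k|x_k)$ of capacity $C_k$. Let $O$ be the output of an arbitrary DM channel with input $X_{\mathcal K}$. These outputs are conditionally independent given the inputs. We consider two types of *bilinear* MAC-WT channels:
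$$\text{Type I: }\ Y=(Y_{\mathcal J},L),\ Z=(X_{\mathcal J},O);\qquad\text{Type II: }\ Y=(Y_{\mathcal J},O),\ Z=(X_{\mathcal J},L).$$
A basic example is the *perturbed observation*
$$O=\Big(N_{\mathcal J},\ B+\sum_{k\in\mathcal J}\langle A_k,X_k+N_k\rangle\Big),\qquad\delta=\Pr\{N_{\mathcal J}\ne0\}, \tag{5}$$
where $N_{\mathcal J}$ is independent of the inputs. The two receivers then see the same fading vector except with probability $\delta$.

### A. Motivations

Take Type I with (5), $K=2$, $m=1$, and $X_2$ uniform on $\mathbb F$. Since $X_2+N_2$ is also uniform, the right-hand side of (3) is zero for every $(U,V)$.

Now let user 2 send each uniform symbol twice. In these two channel uses, user 1 sends $(W+D,\alpha)$ and $(D,\alpha)$, with $W,D,\alpha$ independent and uniform. Bob obtains $W$ by subtraction. If Eve's two perturbations differ, her observations are independent of $W$. So a positive secrecy rate is achievable with the same marginal distribution of $X_2$.

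This is blind alignment [12]. However, repetition wastes user 2's link, and this scheme need not reach the secrecy capacity. The next theorem removes both losses and allows any $O$.

### B. Improved Achievable Rates

For independent inputs with $X_1$ uniform, define
$$h=H(L|O,X_{\mathcal J}),\qquad j=I(X_1;O|L,X_{\mathcal J}). \tag{6}$$
Then $I(X_1;Y|Z)$ equals $h$ for Type I and $j$ for Type II.

**Theorem 2.** *Consider a bilinear MAC-WT channel with independent inputs, where $X_1$ is uniform and $p(x_k)$, $k\in\mathcal J$, are arbitrary. Let $0\le R_k^{\rm o}\le I(X_k;Y_k)$ for $k\in\mathcal J$, and suppose that*
$$\rho=\frac{\Lambda_0-j}{m}-5\gamma>0,\qquad\text{where }\ \Lambda_0=\min_{k\in\mathcal J}\big(H(X_k)-R_k^{\rm o}\big). \tag{7}$$
*Then $\mathscr R^*$ contains the tuple with these open rates and*
$$R_1^{\rm s}=\big[I(X_1;Y|Z)-[h-\rho]^+\big]^+, \tag{8}$$
*where $R_1^{\rm o}=0$ for Type I and $R_1^{\rm o}=I(X_1;O|X_{\mathcal J})-R_1^{\rm s}$ for Type II.*

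***Proof:*** See Appendices B and C. □

**Remark 1.** For Type I, user 1 sends noise that Bob can cancel for every choice of the conventional codewords, while Eve sees it as fresh noise in the null space of Bob's channel. For Type II, the same signals carry data and collapse into a fixed subspace at Eve. Neither scheme uses feedback, keys, or cooperation between the encoders.

### C. Capacity Results

We say that the *redundancy condition* holds if the links have capacity-achieving input distributions for which
$$H(X_k|Y_k)\ge mh+j+5m\gamma,\quad\forall\,k\in\mathcal J. \tag{9}$$
It gives $\rho\ge h$ when every conventional user transmits at rate $C_k$.

We speak of *erasure links* if $\mathcal X_k=\mathbb F^m$ and each link erases its input with probability $\epsilon\in(0,1)$. Then $C_k=(1-\epsilon)m$, and (9) reads $h+j/m+5\gamma\le\epsilon$. For (5) we have $h=j=\delta$, so (9) holds for every $\delta<\epsilon$ once $m$ and $q$ are large enough.

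For Type I, call Eve *$\delta$-linear* if $O=(G,GX_1)$, where the random matrix $G$ over $\mathbb F$ has two properties:

- its distribution depends on the inputs only through $x_{\mathcal J}$;
- for every $x_{\mathcal J}$, the vector $(1,x_{\mathcal J})$ lies outside its row space with probability $\delta$.

Then $h=\delta$ and $j=\mathbb E[\operatorname{rank}G]+\delta-1$. This class includes (5) and allows multi-antenna eavesdroppers.

**Theorem 3.** *Consider a Type I channel with a $\delta$-linear Eve, $\delta>0$, that satisfies (9).*

*(a) The maximum secrecy rate is $\delta$. A non-negative tuple with $R_1^{\rm s}=\delta$ and $R_1^{\rm o}=0$ is in $\mathscr R^*$ if and only if $R_k^{\rm o}\le C_k$ for all $k\in\mathcal J$.*

*(b) For erasure links, a non-negative tuple with $R_1^{\rm o}=0$ is in $\mathscr R^*$ if and only if $R_1^{\rm s}\le\delta$ and*
$$\sum_{k\in\mathcal S}R_k^{\rm o}\le|\mathcal S|(1-\epsilon)m+\big(1-(1-\epsilon)^{|\mathcal S|}\big)\Big(1-\frac{R_1^{\rm s}}\delta\Big),\quad\forall\,\mathcal S\subseteq\mathcal J. \tag{10}$$

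***Proof:*** See Appendix D. □

**Theorem 4.** *Consider a Type II channel with the observation (5), $\delta>0$, that satisfies (9). Its sum capacity without any secrecy constraint is $C_{\rm sum}=1+\sum_{k\in\mathcal J}C_k$. With $R^{\rm o}=\sum_{k\in\mathcal K}R_k^{\rm o}$, the pairs $(R_1^{\rm s},R^{\rm o})$ attained in $\mathscr R^*$ are exactly the non-negative pairs satisfying*
$$R_1^{\rm s}\le\delta,\qquad R_1^{\rm s}+R^{\rm o}\le C_{\rm sum}. \tag{11}$$

***Proof:*** See Appendix E. □

Thus the maximum secrecy rate costs no throughput in Theorem 4. The single-letter region behaves very differently.

**Theorem 5.** *Consider a channel of either type with erasure links and the observation (5). Let $N_{\mathcal J}$ be drawn uniformly from $(\mathbb F^m)^{K-1}$ with probability $\delta_0>0$ and be zero otherwise, so that $\delta=\delta_0(1-q^{-m(K-1)})$. Every tuple in $\mathscr R_{\rm SL}$ has the following properties.*

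*(a) If $R_1^{\rm s}=\delta$, then $R_k^{\rm o}=0$ for all $k\in\mathcal J$.*

*(b) If $R_1^{\rm s}+R^{\rm o}=1+\sum_{k\in\mathcal J}C_k$, then $R_1^{\rm s}=0$.*

*(c) If $K=2$ and $R_2^{\rm o}\ge C_2$, then $R_1^{\rm s}\le\delta_0\big(\frac{\epsilon}{1-\epsilon}+4\log_q2\big)$.*

***Proof:*** See Appendix F. □

**Remark 2.** In Theorem 5, take $K=2$, $m=1$, $q=256$, $\epsilon=1/2$, and $\delta=1/12$. Then (9) holds. The Type II channel has sum capacity 12 bits and secrecy capacity $2/3$ bit, and both are attained together. At that throughput, $\mathscr R_{\rm SL}$ gives no secrecy.

For Type I, take $K=2$, $m=1$, $\delta=\epsilon/4$, and $5\gamma\le\epsilon/2$. At $R_2^{\rm o}=C_2$, the ratio of the true maximum secrecy rate to the bound in (c) tends to infinity as $\epsilon\to0$ and $q\to\infty$.

## IV. Conclusions

The redundancy of a codeword that Eve knows can provide secrecy for a user who does not know it. We bounded this gain for every DM channel and gave a scheme that exploits it on bilinear channels. Under the redundancy condition (9), the scheme is optimal in the settings of Theorems 3 and 4. We have not determined the capacity when (9) fails, the dependence on $R_1^{\rm o}$ in Theorem 3, or the full region of individual open rates in Theorem 4.

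## Appendix A: Proof of Theorem 1

Take a sequence of codes for an achievable tuple and write $M=M_1^{\rm s}$. For every sequence $x_{\mathcal J}^n$, let $\Phi(x_{\mathcal J}^n)$ be the value of $I(M;Y^n)-I(M;Z^n)$ when the conventional inputs are fixed to $x_{\mathcal J}^n$. Since $M$ is independent of $X_{\mathcal J}^n$ and $Z^n$ contains $X_{\mathcal J}^n$, Fano's inequality and (1) give
$$nR_1^{\rm s}\le\mathbb E\,\Phi(X_{\mathcal J}^n)+o(n).$$

Write $I(M;Y^n)=I(M;Y_{\setminus i})+I(M;Y_i|Y_{\setminus i})$, where $Y_{\setminus i}$ omits time $i$. The first term does not depend on $x_{\mathcal J,i}$, and the second lies in $[0,\log|\mathcal X_1|]$. The same holds for $Z$. So changing $x_{\mathcal J}^n$ at one time changes $\Phi$ by at most $2\log|\mathcal X_1|$.

Let $\tilde X_{\mathcal J}^n$ have independent letters with the same marginals as $X_{\mathcal J}^n$. The divergence of the law of $X_{\mathcal J}^n$ from this product law is
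$$\kappa_n=\sum_{k\in\mathcal J}\Big(\sum_iH(X_{k,i})-H(X_k^n)\Big)\le n\Lambda+o(n).$$
Here $T$ is a uniform time index, and Fano's inequality gives $H(X_k^n)\ge nR_k^{\rm o}-o(n)$. By Marton's inequality [17], the two sequences can be coupled with expected Hamming distance at most $\sqrt{n\kappa_n\ln q/2}$. Hence
$$nR_1^{\rm s}\le\mathbb E\,\Phi(\tilde X_{\mathcal J}^n)+n\sqrt{2\Lambda\ln q}\,\log|\mathcal X_1|+o(n).$$

Feed $\tilde X_{\mathcal J}^n$ to the channel independently of user 1, and put $Y_i'=(\tilde X_{\mathcal J,i},Y_i)$ and $U_i=(Y'^{\,i-1},Z_{i+1}^n)$. The letter $\tilde X_{\mathcal J,i}$ is independent of $(U_i,M,X_{1,i})$. The sum identity of [4] therefore gives
$$\mathbb E\,\Phi(\tilde X_{\mathcal J}^n)=\sum_i\big[I(M;Y_i|\tilde X_{\mathcal J,i},U_i)-I(M;Z_i|\tilde X_{\mathcal J,i},U_i)\big].$$
This is $n$ times the right-hand side of (3), with $V=M$ and $U=U_T$. The input law at each time is unchanged, so the usual MAC converse gives (2) up to $o(1)$ for the same distribution. Taking the closure completes the proof.

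## Appendix B: Two Auxiliary Lemmas

The first lemma collects standard facts about algebraic geometry codes.

**Lemma 2.** *There are arbitrarily large $n$ and integers $g=g(n)$ with $g/n\to\gamma$ for which the following holds. If $t_A,t_C$ are positive integers and $t_D=n-t_A-t_C-4g>0$, there are linear codes $\mathcal A,\mathcal C,\mathcal D\subseteq\mathbb F^n$ such that*
$$d(\mathcal A^\perp)>t_A,\qquad d(\mathcal C^\perp)>t_C,\qquad d(\mathcal D)>t_D,$$
*and $(a_ic_i)_{i\le n}\in\mathcal D$ for all $a\in\mathcal A$ and $c\in\mathcal C$.*

***Proof:*** For square $q$, there are curves over $\mathbb F$ of genus $g$ with $n+1$ rational points, where $n\to\infty$ and $g/n\to\gamma$ [18], [19]. Fix one of these points. Let $\mathcal E(r)$ consist of the evaluations, at the other $n$ points, of the functions whose only pole is at the fixed point and has order at most $r$.

Then $d(\mathcal E(r))\ge n-r$, and products of words of $\mathcal E(r)$ and $\mathcal E(r')$ lie in $\mathcal E(r+r')$. The Riemann–Roch theorem gives $d(\mathcal E(r)^\perp)\ge r-2g+2$ [19, Ch. 2]. Take $\mathcal A=\mathcal E(t_A+2g-1)$, $\mathcal C=\mathcal E(t_C+2g-1)$, and $\mathcal D=\mathcal E(t_A+t_C+4g-2)$. □

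For a linear code $\mathcal E\subseteq\mathbb F^n$, let $\mathcal E^m\subseteq(\mathbb F^m)^n$ consist of the sequences whose $m$ component sequences lie in $\mathcal E$. Let $\Gamma_1,\dots,\Gamma_n$ be independent uniform invertible $m\times m$ matrices, and write $\Gamma v=(\Gamma_iv_i)_{i\le n}$. Put $\mu=\log(q^m-1)$. Part (b) below is a soft-covering bound in the spirit of [20], for a fixed code that is randomized only letter by letter.

**Lemma 3.** *(a) If $d(\mathcal E)>t$ and $v\ne0$, then $\Pr\{\Gamma v\in\mathcal E^m\}\le q^{-t\mu}$.*

*(b) Let $d(\mathcal E^\perp)>t$, and let $s$ be uniform on $(\mathbb F^m)^n$ and independent of $\Gamma$. Let $(X,Y)\sim p(x,y)$, with $X\in(\mathbb F^m)^n$ and $Y$ in a finite set. For every real $\tau$,*
$$\mathbb E\sum_y\Big|\frac{q^{mn}}{|\mathcal E^m|}\sum_{e\in\mathcal E^m}p(\Gamma e+s,y)-p(y)\Big|\le2\Pr\{q^{mn}p(X|Y)>q^\tau\}+q^{(\tau-t\mu)/2}. \tag{12}$$

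***Proof:*** (a) If $v$ has at most $t$ nonzero letters, the probability is zero. Otherwise, choose $t$ of them and condition on $\Gamma_i$ at all other positions. At most one word of $\mathcal E^m$ agrees with $\Gamma v$ at those other positions. The $t$ chosen letters of $\Gamma v$ are independent uniform nonzero vectors, which gives the bound.

(b) Let $\chi$ be a nontrivial additive character of $\mathbb F$, and expand a function as $f(x)=\sum_\xi\hat f(\xi)\chi(\langle\xi,x\rangle)$. Its average over $\Gamma\mathcal E^m+s$ is
$$\sum_\xi\hat f(\xi)\,\chi(\langle\xi,s\rangle)\,\mathbf 1\{\Gamma^{\mathsf T}\xi\in(\mathcal E^\perp)^m\}.$$
This has mean $\hat f(0)$. By orthogonality in $s$, part (a), and Parseval's identity, its variance is at most $q^{-t\mu}q^{-mn}\sum_xf(x)^2$.

Apply this to $f_y(x)=q^{mn}p(x,y)\mathbf 1\{q^{mn}p(x|y)\le q^\tau\}$. This function is at most $q^\tau p(y)$ and has mean at most $p(y)$, so the standard deviation is at most $q^{(\tau-t\mu)/2}p(y)$. Summing over $y$ gives the second term of (12). The discarded part of $q^{mn}p(x,y)$ is non-negative, so it contributes at most twice its total mean, which is the first term. □

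## Appendix C: Proof of Theorem 2

We construct input distributions on blocks of length $n$ and then apply Lemma 1 to the block channel. All alphabets below have size at most exponential in $n$. Hence an $\ell_1$ distance $o(1)$ between two laws changes entropies by only $o(n)$.

### A. Input Distribution

Fix $0<\eta<m\rho/4$ and put $\rho'=\rho-4\eta/m$ and $\nu=\log(q-1)$. Use Lemma 2 with
$$t_C=\lceil n(m-\Lambda_0+2\eta)/\mu\rceil,\qquad t_A=\lceil n(j+2\eta)/\mu\rceil.$$
Since $\mu\ge m\nu$ and $1-\gamma\le\nu\le1$,
$$\lim_{n\to\infty}\frac{\nu t_D}{n}\ge1-\gamma-\frac{m-\Lambda_0+j+4\eta}{m}-4\gamma=\rho'>0. \tag{13}$$

Choose a subspace $\mathcal W$ with $\mathbb F^n=\mathcal W\oplus\mathcal D$. For $k\in\mathcal J$ and $i\le n$, draw the following independently:

- $X_k^n$, i.i.d. according to $p(x_k)$;
- uniform $\lambda_i\in\mathbb F\setminus\{0\}$, uniform invertible $m\times m$ matrices $\Gamma_{k,i}$, and uniform $s_k\in(\mathbb F^m)^n$;
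- uniform $c_k\in\mathcal C^m$, $\alpha_k\in\mathcal A^m$, $W\in\mathcal W$, and $D\in\mathcal D$.

Put
$$\sigma_{k,i}=X_{k,i}-\lambda_i\Gamma_{k,i}^{-\mathsf T}c_{k,i},\qquad\Theta=(\lambda,\Gamma,s,\sigma).$$
The variable $\Theta$ will be used for time sharing, so it is known to everyone. As in the binning method of [21], fixing $\Theta$ confines $X_k^n$ to a coset of a linear code. User 1 sends
$$A_{k,i}=\Gamma_{k,i}\alpha_{k,i}+s_{k,i},\qquad B_i=\lambda_i(W_i+D_i)-\sum_k\langle\Gamma_{k,i}\alpha_{k,i},\sigma_{k,i}\rangle.$$
Given $\Theta$, the variables $W,(D,\alpha),X_2^n,\dots,X_K^n$ are independent, and $X_1^n$ is a function of $(W,D,\alpha)$. Substituting into (4),
$$L_i=\lambda_i\Big(W_i+D_i+\sum_k\langle\alpha_{k,i},c_{k,i}\rangle\Big)+\sum_k\langle s_{k,i},X_{k,i}\rangle. \tag{14}$$

We record three consequences.

1. The sequence $(\sum_k\langle\alpha_{k,i},c_{k,i}\rangle)_i$ lies in $\mathcal D$. So $W$ is a function of $(L^n,X_{\mathcal J}^n,\Theta)$. Given $(X_{\mathcal J}^n,\Theta)$, two values $l,l'$ of $L^n$ yield the same $W$ exactly when $((l_i-l_i')/\lambda_i)_i\in\mathcal D$.
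2. Since $W+D$ is uniform on $\mathbb F^n$, the sequence $L^n$ is uniform and independent of $(\lambda,\Gamma,s,c,\alpha,X_{\mathcal J}^n)$.
3. Since $s$ is uniform, the letters $X_{\mathcal K,i}$ are, without conditioning on $\Theta$, i.i.d. with the input law of the theorem.

### B. Rates of the Conventional Users

Bob may erase $Y_k$ at random, so we can assume $I(X_k;Y_k)=R_k^{\rm o}$. Then $H(X_k|Y_k)\ge\Lambda_0$.

Apply Lemma 3(b) to the pair $(X_k^n,Y_k^n)$, the code $\mathcal C$, and the matrices $\lambda_i\Gamma_{k,i}^{-\mathsf T}$, with $\tau=n(m-\Lambda_0+\eta)$. The left-hand side of (12) is the average $\ell_1$ distance between two laws: that of $(\sigma_k,Y_k^n)$ given $(\lambda,\Gamma_k)$, and the product of the uniform law with the law of $Y_k^n$. The right-hand side tends to zero by the law of large numbers (LLN) and the choice of $t_C$.

Given $(\lambda,\Gamma_k,\sigma_k)$, the rest of $\Theta$ is independent of $Y_k^n$. Hence $I(\Theta;Y_k^n)=o(n)$. Since $\Theta\to X_k^n\to Y_k^n$ is a Markov chain,
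$$I(X_k^n;Y_k^n|\Theta)=nR_k^{\rm o}-o(n). \tag{15}$$

### C. Statistics of the Observation $O^n$

Let $\tilde A_k^n$, $k\in\mathcal J$, be uniform and independent of everything else. Let $\tilde O^n$ be the output when user 1's input at time $i$ is replaced by
$$\Big(L_i-\sum_k\langle\tilde A_{k,i},X_{k,i}\rangle,\ \tilde A_{\mathcal J,i}\Big).$$
We claim that
$$\big\|\,\mathrm{law}(\Theta,X_{\mathcal J}^n,L^n,O^n)-\mathrm{law}(\Theta,X_{\mathcal J}^n,L^n,\tilde O^n)\big\|_1\to0. \tag{16}$$

Replace $A_k^n$ by $\tilde A_k^n$ for one $k$ at a time, adjusting $B^n$ to keep $L^n$ fixed. In step $k$, condition on
$$\Xi_k=\big(\lambda,c,X_{\mathcal J}^n,L^n,(\Gamma_l,s_l,\alpha_l,\tilde A_l^n)_{l\ne k}\big).$$
By consequence 2, $(\Gamma_k,s_k,\alpha_k)$ is independent of $\Xi_k$. Moreover, $\Theta$ is a function of $(\Xi_k,\Gamma_k,s_k)$.

For a given $\Xi_k$, consider the channel from $A_k^n$ to the observation, and let $p$ be its joint input-output law under a uniform input. With $\mathcal E=\mathcal A$, the left-hand side of (12) is exactly the average $\ell_1$ distance between the output laws, given $(\Xi_k,\Gamma_k,s_k)$, before and after step $k$.

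Now average (12) over $\Xi_k$. The other sequences $A_l^n$ or $\tilde A_l^n$ are uniform and are independent of each other and of $(L^n,X_{\mathcal J}^n)$. So the logarithm of $q^{mn}p(X|Y)$ in (12) becomes a sum of $n$ i.i.d. terms with mean
$$I(A_k;O|A_{\mathcal J\setminus\{k\}},L,X_{\mathcal J})\le j.$$
For $\tau=n(j+\eta)$, the averaged bound tends to zero by the LLN and the choice of $t_A$. Adding the $K-1$ steps proves (16).

The triples $(X_{\mathcal J,i},L_i,\tilde O_i)$ are i.i.d. copies of $(X_{\mathcal J},L,O)$, and $(L^n,\tilde O^n)$ is independent of $\Theta$ given $X_{\mathcal J}^n$. Write $Q=(X_{\mathcal J}^n,\Theta)$. By (16) and consequence 3,
$$H(L^n|O^n,Q)=nh+o(n),\qquad I(X_1^n;O^n|L^n,Q)=nj+o(n). \tag{17}$$

By consequence 1, the posterior probability of the true $W$ given $(\tilde O^n,Q)$ is
$$\sum_{l\in\mathbb F^n}p(l|\tilde O^n,X_{\mathcal J}^n)\,\mathbf 1\{((l_i-L_i)/\lambda_i)_i\in\mathcal D\}.$$
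The sequence $\lambda$ is independent of $(X_{\mathcal J}^n,L^n,\tilde O^n)$. By Lemma 3(a) with $m=1$, the mean of this sum over $\lambda$ is at most $p(L^n|\tilde O^n,X_{\mathcal J}^n)+q^{-\nu t_D}$. Jensen's inequality gives
$$H(W|\tilde O^n,Q)\ge\mathbb E\min\{-\log p(L^n|\tilde O^n,X_{\mathcal J}^n),\ \nu t_D\}-\log2.$$
Using the LLN, (13), and (16),
$$H(W|O^n,Q)\ge n\min\{h,\rho'\}-o(n). \tag{18}$$

### D. Coding over Blocks

For each value of $\Theta$, regard $n$ channel uses as one use of a DM channel and apply Lemma 1. Then time-share over the finitely many values of $\Theta$. Each conventional user obtains at least the rate (15) per block. The secrecy rate is at least the positive part of the average $\bar\Delta$ of $\Delta$.

*Type I.* Take $W$ as user 1's input and $(D,\alpha)$ as its local randomness. By consequence 1,
$$\bar\Delta=I(W;L^n|Q)-I(W;O^n|Q)=H(W|O^n,Q).$$
By (18), this is at least $n(h-[h-\rho']^+)-o(n)$. Replacing user 1's open message by local randomness gives $R_1^{\rm o}=0$.

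*Type II.* Split user 1 into two virtual users. The first has input $W$, carries only an open message, and is placed after the users of $\mathcal J$ in Lemma 1. The second has input $(D,\alpha)$ and carries the secret. Since $L^n$ is a function of $(X_1^n,Q)$ and $W$ is a function of $(L^n,Q)$,
$$\begin{aligned}\bar\Delta&=I(X_1^n;O^n|W,Q)-H(L^n|W,Q)\\&=I(X_1^n;O^n|L^n,Q)-H(L^n|O^n,Q)+H(W|O^n,Q)\\&\ge n\big(j-[h-\rho']^+\big)-o(n),\end{aligned}$$
where we used (17) and (18). The total rate of the two virtual users is
$$I(X_1^n;O^n|Q)=n(1-h+j)+o(n)=nI(X_1;O|X_{\mathcal J})+o(n).$$
Secrecy given the first virtual user's message implies (1), because the messages are independent. Any surplus secret rate can be relabelled as open.

In both cases, divide by $n$, let $n\to\infty$, and then let $\eta\to0$. Since $\mathscr R^*$ is closed, Theorem 2 follows.

## Appendix D: Proof of Theorem 3

### A. Converse

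Fix a code. Let $\Omega\subseteq\{1,\dots,n\}$ contain each time with probability $\omega$, independently across times and of the inputs. Put
$$\psi(\omega)=H(L_\Omega|L_{\Omega^c},X_{\mathcal J}^n,\Omega).$$
By the chain rule,
$$\psi(\omega)=\omega\sum_{i=1}^nH\big(L_i\,\big|\,L^{i-1},L_{\Omega^c\cap(i,n]},X_{\mathcal J}^n,\Omega\cap(i,n]\big).$$
Increasing $\omega$ removes conditioning. So $\psi(\omega)/\omega$ is non-decreasing and at most $n$.

The times at which $(1,X_{\mathcal J,i})$ lies outside the row space of $G_i$ form such a random set with $\omega=\delta$. Eve can compute $L_i$ at all other times. Also, $H(M_1^{\rm s}|L^n,X_{\mathcal J}^n)=o(n)$, since Bob's output can be simulated from $(L^n,X_{\mathcal J}^n)$. Therefore
$$nR_1^{\rm s}\le H(M_1^{\rm s}|Z^n)+o(n)\le H(L^n|Z^n)+o(n)\le\psi(\delta)+o(n). \tag{19}$$
In particular, $R_1^{\rm s}\le\delta$.

Fix a non-empty $\mathcal S\subseteq\mathcal J$. For part (a), let $\Omega$ contain all times, so that $\omega=1$. For part (b), let $\Omega$ be the set of times at which some link in $\mathcal S$ is erased, so that $\omega=1-(1-\epsilon)^{|\mathcal S|}$. In both cases $\omega\ge\delta$, using (9) for part (b).

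Write $J=(Y_{\mathcal J}^n,X_{\mathcal J\setminus\mathcal S}^n)$. By Fano's inequality,
$$n\sum_{k\in\mathcal S}R_k^{\rm o}\le n\sum_{k\in\mathcal S}C_k+I(X_{\mathcal S}^n;L^n|J)+o(n).$$
The sequence $L_{\Omega^c}$ is a function of $(X_1^n,J)$, and $X_1^n$ is independent of $(X_{\mathcal S}^n,J)$. Hence $I(X_{\mathcal S}^n;L_{\Omega^c}|J)=0$, and
$$I(X_{\mathcal S}^n;L^n|J)=I(X_{\mathcal S}^n;L_\Omega|L_{\Omega^c},J)\le n\omega-\psi(\omega)\le n\omega-\frac\omega\delta\,\psi(\delta).$$
Together with (19), this gives
$$\sum_{k\in\mathcal S}(R_k^{\rm o}-C_k)\le\omega\Big(1-\frac{R_1^{\rm s}}{\delta}\Big),$$
which is the converse for both parts.

### B. Achievability

By (9) and Theorem 2, the tuple with $R_1^{\rm s}=\delta$ and $R_k^{\rm o}=C_k$ is in $\mathscr R^*$. This proves (a).

For (b), put $\omega_{\mathcal S}=1-(1-\epsilon)^{|\mathcal S|}$. Let user 1 send $B=0$ and $A_k=(1,0,\dots,0)$ at all times. With uniform conventional inputs,
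$$I(X_{\mathcal S};Y|X_{\mathcal J\setminus\mathcal S})=\sum_{k\in\mathcal S}C_k+\omega_{\mathcal S}.$$
So the MAC coding theorem achieves $R_1^{\rm s}=0$ and $R_k^{\rm o}=C_k+r_k$ whenever $r_k\ge0$ and $\sum_{k\in\mathcal S}r_k\le\omega_{\mathcal S}$ for all $\mathcal S$.

Now take a tuple satisfying (10) with $\beta=R_1^{\rm s}/\delta<1$; the case $\beta=1$ is part (a). Put $r_k=[R_k^{\rm o}-C_k]^+/(1-\beta)$. Applying (10) to $\{k\in\mathcal S:r_k>0\}$ shows that $\sum_{k\in\mathcal S}r_k\le\omega_{\mathcal S}$. Use the scheme of part (a) for a fraction $\beta$ of the time and this MAC code for the rest. This achieves the tuple.

## Appendix E: Proof of Theorem 4

Given $Z_i$ and $N_{\mathcal J,i}$, the observation $O_i$ is determined if $N_{\mathcal J,i}=0$ and takes at most $q$ values otherwise. The link noises and the perturbations are independent of $(M_1^{\rm s},Z^n)$. So Fano's inequality and (1) give
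$$nR_1^{\rm s}\le I(M_1^{\rm s};Y^n|Z^n)+o(n)\le H(O^n|N_{\mathcal J}^n,Z^n)+o(n)\le n\delta+o(n).$$
Every input law satisfies
$$I(X_{\mathcal K};Y)\le1+\sum_{k\in\mathcal J}I(X_k;Y_k), \tag{20}$$
so the total rate is at most $C_{\rm sum}$, with or without secrecy.

For achievability, $h=j=\delta$ and $I(X_1;O|X_{\mathcal J})=1$ under uniform $X_1$. By (9), Theorem 2 gives $R_1^{\rm s}=\delta$, $R_1^{\rm o}=1-\delta$, and $R_k^{\rm o}=C_k$. Relabelling secret rate as open and lowering open rates gives all of (11).

## Appendix F: Proof of Theorem 5

Let $p_t$ be the law of $X_{\mathcal J}$ given $T=t$, and let $\pi$ be uniform on $(\mathbb F^m)^{K-1}$. For $b$ in this space, put $L_b=B+\sum_k\langle A_k,b_k\rangle$ and
$$f_{t,u}(b)=I(V;L_b|T=t,U=u)\in[0,1].$$
Given $T=t$, the vector $X_{\mathcal J}+N_{\mathcal J}$ has law $(1-\delta_0)p_t+\delta_0\pi$. So for either type, (3) implies
$$R_1^{\rm s}\le\delta_0\,\mathbb E\Big|\sum_b\big(p_T(b)-\pi(b)\big)f_{T,U}(b)\Big|\le\delta_0\,\mathbb E\,\tfrac12\|p_T-\pi\|_1. \tag{21}$$
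Put $\kappa=\mathbb E\,D_{\rm KL}(p_T\|\pi)=(K-1)m-H(X_{\mathcal J}|T)$.

(a) We have $\frac12\|p-\pi\|_1\le1-q^{-m(K-1)}$, with equality only for point masses. By compactness, $R_1^{\rm s}\to\delta$ in (21) forces $H(X_{\mathcal J}|T)\to0$. Since (2) gives $R_k^{\rm o}\le H(X_k|T)$, the claim follows.

(b) By (2) and (20), which holds for both types, the total rate is at most $1+\sum_kC_k-(1-\epsilon)\kappa$. By (21) and Pinsker's inequality, $R_1^{\rm s}\le\delta_0\sqrt{\kappa\ln q/2}$. The claim follows by letting $\kappa\to0$.

(c) We use a collision count of the kind familiar from projection theorems. Let $X_1$ have any law $r$, let $r_b$ be the law of $L_b$, and put $\varphi=\mathbb E\min\{1,-\log r(X_1)\}$. Since $r_b(L_b)\ge r(X_1)$, for every $b$,
$$H(L_b)\le-\mathbb E\log\frac{r_b(L_b)+1/q}{2}\le\varphi+\log2. \tag{22}$$

Two distinct values of $X_1$ give the same $L_b$ for at most a fraction $1/q$ of all $b$. So, for each value of $X_1$ and any law $p$, Jensen's inequality gives
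$$\sum_bp(b)\log r_b(L_b)\le D_{\rm KL}(p\|\pi)+\log\sum_b\pi(b)r_b(L_b)\le D_{\rm KL}(p\|\pi)+\log\big(r(X_1)+1/q\big).$$
Averaging over $X_1$,
$$\sum_bp(b)H(L_b)\ge\varphi-\log2-D_{\rm KL}(p\|\pi). \tag{23}$$

By (22) and (23), the latter applied to both $p$ and $\pi$,
$$-D_{\rm KL}(p\|\pi)-2\log2\le\sum_b\big(p(b)-\pi(b)\big)H(L_b)\le2\log2.$$
Apply this to the laws of $X_1$ given $(T,U)$ and given $(T,U,V)$, and subtract. The first inequality of (21) then yields
$$R_1^{\rm s}\le\delta_0(\kappa+4\log2).$$
For $K=2$, (2) gives $R_2^{\rm o}\le(1-\epsilon)H(X_2|T)+\epsilon=C_2+\epsilon-(1-\epsilon)\kappa$. Eliminating $\kappa$,
$$R_1^{\rm s}\le\delta_0\Big(\frac{C_2+\epsilon-R_2^{\rm o}}{1-\epsilon}+4\log2\Big).$$
This inequality persists under closure and proves (c).
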